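# Lower bounds on kernel evaluations in deterministic methods for mixed equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a solution of a mixed equilibrium problem which is also a fixed point of a nonexpansive mapping in an infinite-dimensional Hilbert space. The equilibrium problem is accessed through its auxiliary problem, with a strongly convex kernel $K$ of condition number at most $\kappa$ and a parameter in a fixed compact interval. A deterministic method may solve auxiliary problems and evaluate the mapping any preassigned number of times, but may evaluate $K'$ only $m$ times. For the Euclidean kernel, every accuracy is attainable with $m=0$. We show that for each $\kappa>1$ the best worst-case residual has order $m^{-1/2}$, up to a factor $\log^2m$. For quadratic kernels it has order $m^{-1}$, up to a factor $\log m$. For $m\le1$ we determine it exactly.

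**Mathematics Subject Classifications:** 47H05; 47H09; 47J25; 65Y20; 90C60.

**Keywords:** mixed equilibrium problem, nonexpansive mapping, auxiliary problem, Bregman resolvent, lower bound

## 1 Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space and $T:H\to H$ is a nonexpansive mapping with fixed point set $F(T)$. Given a monotone bifunction $\Theta$ and a continuous convex function $\varphi$ on $H$, the mixed equilibrium problem asks for $x$ such that
$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H.\tag{1.1}$$
We write $MEP(\Theta,\varphi)$ for its solution set and put $\Omega=MEP(\Theta,\varphi)\cap F(T)$.

In 2008, Ceng and Yao [1] approached such problems through a strongly convex *kernel* $K$ and the auxiliary problem of finding $z=S_rx$ with
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle K'z-K'x,y-z\rangle\ge0,\quad\forall y\in H.\tag{1.2}$$
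Yao et al. [2] and Jaiboon and Kumam [3] used the same device for optimization over common solution sets. Their schemes combine $S_r$ with nonexpansive mappings and viscosity terms, and $K$ enters only through (1.2).

In 2011, Jung [4] observed that the weak-to-strong continuity of $K'$ assumed in [2,3] excludes even $K=\frac12\|\cdot\|^2$. He proved strong convergence of a composite scheme for this Euclidean kernel. We ask how far his result can be extended to other kernels.

One remedy is known. The vector $K'x-K'S_rx$ determines a half-space containing $\Omega$, and one can project onto it. This idea is due to Solodov and Svaiter [5], and was developed for general kernels by Bùi and Combettes [6] and Giselsson [7]. It evaluates $K'$ outside (1.2) at every iteration. We show that, in the worst case, solving more auxiliary problems can save at most a polylogarithmic factor in the number of these evaluations.

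To be precise, call $K$ a *$\kappa$-kernel* if it is differentiable and $1$-strongly convex and $K'$ is $\kappa$-Lipschitz. Call it *quadratic* if $K'$ is affine. Fix $\kappa\ge1$, $R>0$ and $\bar r\ge1$. A *problem* is a quadruple $(K,\Theta,\varphi,T)$ in which $K$ is a $\kappa$-kernel, $\Theta$ satisfies (A1)–(A4) below, and $\Omega$ contains a point of norm at most $R$. With $S=S_1$, the *residual* of $x$ is
$$\rho(x)=\|x-Sx\|+\|x-Tx\|.$$

A *method* is a deterministic procedure which knows $\kappa,R,\bar r$, evaluates $T$, $K'$ and $S_r$ ($1\le r\le\bar r$) at adaptively chosen points of $H$, and returns a point. It has no other access to the problem. Its total number of evaluations must have a bound independent of the problem, but this bound is arbitrary. After rescaling, the range of $r$ covers the fixed parameter of [2] and the parameters $r_n\in[c,d]$ of [4].

Let $e_m$ be the infimum of the worst-case residual over all methods which evaluate $K'$ at most $m$ times. Define $e_m^{\rm quad}\le e_m$ in the same way for problems with quadratic kernels. For $\kappa=1$ both vanish. For $\kappa>1$ and $m\ge2$ we prove that
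$$\frac{c_1R}{\sqrt m\,\log^2m}\le e_m\le\frac{c_2R}{\sqrt m},\qquad \frac{c_1R}{m}\le e_m^{\rm quad}\le\frac{c_2R\log m}{m},\tag{1.3}$$
with positive constants depending only on $\kappa$ and $\bar r$. For $m\le1$ both quantities equal $R(\kappa-1)/(2\sqrt\kappa)$.

The first inequality in (1.3) is the main result. The closest lower bounds known to us are those of Nemirovsky [8] for linear equations and of Park and Ryu [9] for nonexpansive mappings; see Jang and Ryu [10] for higher-order information. They have order $1/N$ in the number $N$ of operator evaluations, which are free in our setting. Garber [11] also counts one oracle while another is free, for a different problem. An adaptation of the linear examples gives the third inequality in (1.3), and the fourth shows that no example with a quadratic kernel can give the first. Our example is instead built from one pass of bubble sort, together with a kernel which stops the auxiliary problem from reaching new coordinates.

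## 2 Preliminaries and lemmas

We write $a_+=\max\{a,0\}$, denote by $N_C$ the normal cone of a convex set $C$, and put
$$q=\frac{\kappa-1}{\kappa+1},\qquad\tau=\frac{\kappa-1}{2\sqrt\kappa},\qquad\Lambda=\frac{\kappa+1}{2\sqrt\kappa}.$$
Thus $\Lambda^2=1+\tau^2$ and $\tau=q\Lambda$. The conditions on $\Theta:H\times H\to\mathbb R$ are the usual ones:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** *For every problem the following hold.*

(1) $\Lambda\langle K'x-K'z,x-z\rangle\ge\|K'x-K'z\|\,\|x-z\|$ *for all $x,z$.*

(2) *Each $S_r$ is well defined, $F(S)=MEP(\Theta,\varphi)$, and $S$ is $\kappa$-Lipschitz. The set $\mathcal M=\{(Sx,K'x-K'Sx):x\in H\}$ is monotone.*

*Proof* We have $(1+\kappa)\langle K'x-K'z,x-z\rangle\ge\|K'x-K'z\|^2+\kappa\|x-z\|^2$ by [12, Theorem 2.1.12]. This implies (1).

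By Blum and Oettli [13] (see [4, Lemma 2.1]), if $\tilde\Theta$ satisfies (A1)–(A4) and $w\in H$, then some $z$ satisfies $\tilde\Theta(z,y)+\langle y-z,z-w\rangle\ge0$ for all $y$. To solve (1.2), take $w=K'x$ and
$$\tilde\Theta(z,y)=r\big(\Theta(z,y)+\varphi(y)-\varphi(z)\big)+\langle K'z-z,y-z\rangle.$$
For solutions $z,z'$ belonging to $x,x'$, adding the two inequalities (1.2) gives
$$\|z-z'\|^2\le\langle K'z-K'z',z-z'\rangle\le\langle K'x-K'x',z-z'\rangle.$$
This yields uniqueness, the Lipschitz bound and monotonicity. The description of $F(S)$ is immediate from (1.2). □

**Lemma 2.2** (Wells [14], Le Gruyer [15]) *Let $Y\subset\mathbb R^d$, $M>0$, $f:Y\to\mathbb R$ and $\gamma:Y\to\mathbb R^d$. Suppose that for all $x,y\in Y$,*
$$f(y)\le f(x)+\tfrac12\langle\gamma(x)+\gamma(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|\gamma(x)-\gamma(y)\|^2.$$
*Then $f$ extends to a differentiable function on $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $\gamma$ on $Y$.*

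**Lemma 2.3** *Let $\psi:\mathbb R^k\to[0,\infty)$ be $L$-Lipschitz, $L>0$. There is a function $g(x,s)$ on $\mathbb R^k\times\mathbb R$ with $5L$-Lipschitz gradient such that $\partial_sg(x,0)=\psi(x)$, and such that $g$ and $\nabla g$ vanish on $Z=\{(x,s):L|s|\ge\psi(x)\}$.*

*Proof* Take $f=0$ on $Y=\{s=0\}\cup Z$. Put $\gamma=(0,\psi(x))$ on $\{s=0\}$ and $\gamma=0$ on $Z$; these agree on the intersection. The condition of Lemma 2.2 with $M=5L$ is clear for two points in the same part. If $(x,0)$ and $(x',s')\in Z$ are at distance $t$, then $\psi(x)\le L|s'|+Lt\le2Lt$. The right side of the condition is then at least $(-1+\frac54-\frac15)Lt^2\ge0$. □

For $0<\delta\le\frac12$, put $\ell=\log(1+2/\delta)\ge\log5$ and
$$\omega(c,v)=\frac c{c+\delta}\log\Big(1+\frac v{c+\delta}\Big),\qquad\Psi(a,v)=\int_0^a\omega(c,v)\,dc.$$
On $[0,1]\times[0,2]$ the function $\Psi$ is nondecreasing in each variable, and $\partial_v\Psi\le\ell$.

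**Lemma 2.4** *If $a,v\in[0,1]$, $\lambda\ge1$ and $\lambda^{-2}\ge1-1/(8\ell)$, then*
$$\Psi(a/\lambda,2v)\ge\Psi(a,v)+\tfrac1{48}\min\{v,(a-\delta)_+\}.$$

*Proof* Let $J=\int_0^a\frac c{c+\delta}\min\{\frac v{c+\delta},1\}\,dc$. For $0\le s\le1/\delta$,
$$\log(1+s)\le\ell\min\{s,1\},\qquad\log\frac{1+2s}{1+s}\ge\frac s{1+2s}\ge\frac13\min\{s,1\}.$$
Hence $\Psi(a,v)\le\ell J$ and $\Psi(a,2v)\ge\Psi(a,v)+J/3$. Since $\omega(\lambda c,\cdot)\le\lambda\omega(c,\cdot)$, a change of variable gives
$$\Psi(a/\lambda,2v)\ge\lambda^{-2}\Psi(a,2v)\ge\Psi(a,v)-\tfrac18J+\tfrac7{24}J=\Psi(a,v)+\tfrac16J.$$
This suffices if $a\le\delta$. Otherwise $c+\delta\le2a$ in the integral, so $J\ge\frac a4\min\{\frac v{2a},1\}\ge\frac18\min\{v,a\}$. □

The last lemma is a form of the resisting oracle of Nemirovsky and Yudin [16]. A *model* on $\mathbb R^d$ consists of a positive multiple $K$ of a $\kappa$-kernel, a continuous monotone mapping $B$, a closed convex set $C$, a nonexpansive mapping $T$, and a point $p\in C\setminus\{0\}$ with $Bp=0$ and $Tp=p$. In a model, $S_rx$ denotes the unique $z\in C$ such that
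$$K'x-K'z-rBz\in N_C(z),\tag{2.1}$$
and $\rho$ is defined as before.

**Lemma 2.5** *Suppose that a model has subspaces $V_0\subset\dots\subset V_m$, each invariant under $T$ and all $S_r$ with $1\le r\le\bar r$. Suppose also that $K'V_k\subset V_{k+1}$ for $k<m$ and that $\rho\ge\varepsilon$ on $V_m$. Then $e_m\ge\varepsilon R/\|p\|$. If $K$ is quadratic, the same bound holds for $e_m^{\rm quad}$.*

*Proof* After multiplying $K$ and $B$ by one constant and dilating the model, we may assume that $K$ is a $\kappa$-kernel and $\|p\|=R$. For a linear isometry $U:\mathbb R^d\to H$ and $P>0$, define
$$K_U(x)=K(U^*x)+\tfrac12\|x-UU^*x\|^2,\qquad T_Ux=x+U(T-I)U^*x,$$
$$\Theta_U(x,y)=\langle BU^*x,U^*(y-x)\rangle,\qquad\varphi_U(x)=P\operatorname{dist}(U^*x,C).$$
This is a problem with $Up\in\Omega$. At $z\in C$, the subdifferential of $\operatorname{dist}(\cdot,C)$ is the intersection of $N_C(z)$ with the unit ball. So, for any finitely many pairs $(x,r)$, the solution of (1.2) is $x+U(S_r-I)U^*x$ once $P$ is large.

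Run a method, defining $U$ at first only on $V_0$. After $k$ evaluations of $K'$, $U$ will be defined on $V_k$. Answer queries to $S_r$ and $T$ by the formulas above, using the adjoint of $U|_{V_k}$ for $U^*$. At the next query to $K'$, first extend $U$ isometrically to $V_{k+1}$, choosing the new directions orthogonal to all points queried so far, including the current one. The answer is then determined, because $K'V_k\subset V_{k+1}$.

Every finite part of this run is a run on a genuine problem: extend $U$ to $\mathbb R^d$ in the same way and take $P$ large. Hence the run ends, with some output $x$. Treat $x$ as a further queried point when completing $U$ and choosing $P$. Then $U^*x\in V_m$, so the residual of $x$ is at least $\varepsilon$. □

## 3 Main results

We begin with the lower bound for general kernels.

**Theorem 3.1** *Let $\kappa>1$ and $m\ge0$. For the deterministic methods defined in Section 1,*
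$$e_m\ge\frac{c\,qR}{\bar r\,\sqrt{m+2}\,\log^2(4m+5)},$$
*where $c>0$ is an absolute constant.*

*Proof* Put $n=m+1$ and $\delta=1/(2n)$, so that $\ell=\log(4m+5)$, and let
$$L=\frac q{48\ell},\qquad\beta=\frac L{6000\,\bar r\ell}.$$
We construct a model on $\mathbb R^{n+1}$, with coordinates $x_0,\dots,x_n$ and unit vectors $\xi_0,\dots,\xi_n$. Let $V_k=\operatorname{span}\{\xi_0,\dots,\xi_k\}$,
$$C=\{x:x_0\le\beta,\ x_1,\dots,x_n\ge0\},\qquad p=(\beta,1,\dots,1),$$
and let $T$ be the metric projection onto $\{x_0=\beta\}$. Each $V_k$ is invariant under $T$. The proof has five steps.

**Step 1:** We construct $B$. Put $M_0(x)=x_0/\beta$ and $M_j(x)=\min\{M_{j-1}(x),x_j+j\delta\}$. Define the coordinates of $B$ by
$$B_0=2\beta(M_0-M_n),\qquad B_j=-2\beta^2(M_{j-1}-M_j)\quad(1\le j\le n).$$

Let $W=\operatorname{diag}(1/\beta,1,\dots,1)$ and $w=Wx+(0,\delta,\dots,n\delta)$. For $j=1,\dots,n$ in turn, replace the current pair $(w_0,w_j)$ by its minimum and its maximum, and call the result $Nw$. Each replacement is nonexpansive, so $N$ is nonexpansive. Moreover $(Nw)_0=M_n$ and $(Nw)_j=w_j+M_{j-1}-M_j$. Thus $Bx=2\beta^2W(w-Nw)$, and $B$ is continuous and monotone. Also $Bp=0$ and
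$$B_0\ge0,\qquad\sum_{j\ge1}|B_j|=\beta B_0.\tag{3.1}$$

For $1\le j\le n$, define
$$a_j(x)=(\min\{1,x_1,\dots,x_{j-1}\})_+,\qquad v_j(x)=\min\{2,(x_0/\beta-j\delta)_+\}.$$
Since $-B_j(z)=2\beta^2(M_{j-1}(z)-z_j-j\delta)_+$, every $z\in C$ satisfies $v_j(z)\le1$ and
$$0\le-B_j(z)\le2\beta^2\min\{v_j(z),(a_j(z)-\delta)_+\}.\tag{3.2}$$

**Step 2:** We construct the kernel. Let
$$\psi_j(x)=96\,\bar r\beta^2\,\Psi(a_j(x),v_j(x)),$$
which depends only on $x_0,\dots,x_{j-1}$. We claim that there is a function $G$ with the following properties for $1\le j\le n$:

(G1) $\nabla G$ is $L$-Lipschitz;

(G2) if $x_j=0$, then $\partial_jG(x)=\psi_j(x)$;

(G3) on $\{x_j\le0\}$, $\nabla G$ takes values in $V_j$ and does not depend on $x_{j+1},\dots,x_n$.

For $h=\frac12,\frac14,\dots$, let $\psi_{j,h}$ be obtained from $\psi_j$ by restricting the integral defining $\Psi$ to $c\in[h,2h]$. Then $\psi_j=\sum_h\psi_{j,h}$. Put $\theta_h=\min\{1,2h/\delta\}$ and $L_h=192\,\bar r\beta\theta_h$. For $c\in[h,2h]$ and $v\in[0,2]$, we have $\omega\le\theta_h\ell$ and $\partial_v\omega\le\theta_h/h$. Since $\beta\ell\le1$, it follows that $\psi_{j,h}\le L_hh$ and that $\psi_{j,h}$ has Lipschitz constant at most
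$$96\,\bar r\beta^2\theta_h(\ell+1/\beta)\le L_h.$$

Apply Lemma 2.3 to $\psi_{j,h}$ and $L_h$, with $s=x_j$. We obtain a function $g_{j,h}$ of $x_0,\dots,x_j$ which vanishes, with its gradient, outside
$$O_{j,h}=\{x:L_h|x_j|<\psi_{j,h}(x)\}.$$
On $O_{j,h}$ we have $|x_j|<h$ and $x_1,\dots,x_{j-1}>h$. So for fixed $h$ these sets are disjoint, and $\sum_j\nabla g_{j,h}$ is $10L_h$-Lipschitz.

All $g_{j,h}$ vanish with their gradients at the origin, and $\sum_h\theta_h\le\log_2(2/\delta)+2\le3\ell$. Therefore $G=\sum_{h,j}g_{j,h}$ converges locally uniformly together with its gradient, and $\nabla G$ has Lipschitz constant at most $5760\,\bar r\beta\ell\le L$. If $x_j\le0$, then $\psi_{i,h}(x)=0$, and hence $\nabla g_{i,h}(x)=0$, for all $i>j$. This gives (G2) and (G3).

Now set $K=\frac12\|\cdot\|^2-G$. Since $(1+L)/(1-L)\le\kappa$, the function $K/(1-L)$ is a $\kappa$-kernel. By (G3), $K'V_k\subset V_{k+1}$. By (G1) and (G2),
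$$|\partial_jG(x)-\psi_j(x)|\le L|x_j|\quad\text{for all }x.\tag{3.3}$$

**Step 3:** We prove the key inequality. Fix $r\in[1,\bar r]$. Let $x$ satisfy $x_1,\dots,x_{j-1}>0$ and $x_j\le0$ for some $1\le j\le n$. Let $\Pi$ be the orthogonal projection onto $V_{j-1}$. Let $z\in C\cap V_{j-1}$ be the unique solution of the strongly monotone variational inequality
$$\langle K'x-K'z-rBz,y-z\rangle\le0,\quad\forall y\in C\cap V_{j-1}.\tag{3.4}$$
We show that
$$(K'x-K'z-rBz)_j\le0.\tag{3.5}$$

*Case 1: $x_j=0$.* By (G3) we may assume that $x\in V_{j-1}$. Put
$$E_i=\psi_i(z)-rB_i(z)-\psi_i(x)\quad(1\le i\le j).$$
By (G2), inequality (3.5) says that $E_j\le0$. If $z_i=0$ for some $1\le i<j$, then $a_j(z)=0$. Hence $\psi_j(z)=B_j(z)=0$ and $E_j\le0$. We may therefore assume that $z_1,\dots,z_{j-1}>0$. Then (3.4) becomes
$$g:=\Pi(K'x-K'z)=r\Pi Bz+\nu\xi_0\quad\text{for some }\nu\ge0.\tag{3.6}$$
By (3.1), $g_0\ge B_0(z)$ and $\|g\|\le2g_0$. By (G1), $\|x-z-g\|\le L\|x-z\|$, so
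$$\|x-z-g\|\le\frac L{1-L}\|g\|\le\frac{g_0}2.$$
Consequently, for $1\le i\le j$,
$$x_0-z_0\ge\tfrac12B_0(z)=z_0-\beta M_n(z)\ge z_0-\beta(z_i+i\delta).$$
Thus $x_0/\beta-i\delta\ge2(z_0/\beta-i\delta)-z_i$, and therefore
$$v_i(x)\ge2v_i(z)-z_i.\tag{3.7}$$

Let $\lambda=(1+L)/(1-2L)$, so that $\lambda^{-2}\ge1-6L\ge1-1/(8\ell)$. Suppose that $1\le i\le j$ and that $z_l\le\lambda x_l$ for $1\le l<i$, which is vacuous for $i=1$. Then $a_i(x)\ge a_i(z)/\lambda$. From (3.7), the bound $\partial_v\Psi\le\ell$ and Lemma 2.4, we obtain
$$\Psi(a_i(x),v_i(x))\ge\Psi(a_i(z),v_i(z))+\tfrac1{48}\min\{v_i(z),(a_i(z)-\delta)_+\}-\ell z_i.$$
Multiply by $96\,\bar r\beta^2$, and use (3.2) and $96\,\bar r\beta^2\ell\le L$. This gives
$$E_i\le Lz_i.\tag{3.8}$$
If $i<j$, then coordinate $i$ of (3.6), together with (3.3) and (3.8), yields
$$z_i-x_i=\partial_iG(z)-\partial_iG(x)-rB_i(z)\le E_i+Lx_i+Lz_i\le Lx_i+2Lz_i.$$
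Hence $z_i\le\lambda x_i$. By induction, (3.8) holds for $i=j$. Since $z_j=0$, we get $E_j\le0$.

*Case 2: $x_j<0$.* Let $x'=x-x_j\xi_j$, and let $z'$ solve (3.4) for $x'$. By (G1),
$$\|\Pi(K'x-K'x')\|\le L|x_j|,\qquad(K'x-K'x')_j\le-(1-L)|x_j|.$$
Since $K'+rB$ is $(1-L)$-strongly monotone, $\|z-z'\|\le\frac L{1-L}|x_j|\le|x_j|$. On $V_{j-1}$, coordinate $j$ of $K'+rB$ has Lipschitz constant at most $L+2r\beta\le2L$. Case 1 applies to $x'$, so the left side of (3.5) is at most $-(1-3L)|x_j|<0$.

**Step 4:** We show that $S_rV_k\subset V_k$ for $k\le m$. Let $x\in V_k$, and let $j$ be the first positive index with $x_j\le0$. Then $j\le k+1$. With $z$ from Step 3, put
$$\tilde z=z+\sum_{i>j}(x_i)_+\xi_i\in C\cap V_k.$$
By (G3), $\nabla G(\tilde z)=\nabla G(z)$. At both $z$ and $\tilde z$ we have $M_j\le j\delta$, so $M_i=M_j$ for $i>j$. Hence $B\tilde z=Bz\in V_j$.

It follows that $K'x-K'\tilde z-rB\tilde z$ agrees with $K'x-K'z-rBz$ in coordinates $0,\dots,j$. Its coordinate $i>j$ is $x_i-(x_i)_+$. Since $C$ is a product of intervals, (3.4) and (3.5) show that this vector belongs to $N_C(\tilde z)$. Therefore $S_rx=\tilde z\in V_k$.

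**Step 5:** We bound the residual on $V_m$. Let $x\in V_m$ and $z=Sx$. By Step 4, $z_n=0$, so $M_n(z)\le n\delta=\frac12$. Also $z_0\ge\beta-\rho(x)$. Coordinate $0$ of (2.1) gives
$$2\rho(x)\ge(K'x-K'z)_0\ge B_0(z)\ge2z_0-\beta\ge\beta-2\rho(x).$$
Thus $\rho\ge\beta/4$ on $V_m$. Since $\|p\|\le\sqrt{m+2}$, Lemma 2.5 gives $e_m\ge\beta R/(4\sqrt{m+2})$, as required. □

The next upper bound combines the projection step of [5–7] with a step that does not use $K'$.

**Theorem 3.2** *For $\kappa\ge1$ and $m\ge0$,*
$$e_m\le\frac{\tau R}{\sqrt{1+q^2\lfloor m/2\rfloor}}.\tag{3.9}$$
*For $m\le1$ we have $e_m=e_m^{\rm quad}=\tau R$.*

*Proof* Fix $p\in\Omega$ with $\|p\|\le R$. When $z=Sx\ne x$, put $g=K'z-K'x$ and $u=(z-x)/\|z-x\|$. Since $(p,0)\in\mathcal M$, Lemma 2.1(2) gives $\langle g,p-x\rangle\ge\langle g,z-x\rangle$. By Lemma 2.1(1), $g/\langle g,u\rangle=u+w$ with $w\perp u$ and $\|w\|\le\tau$. Hence
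$$\langle g/\|g\|,p-x\rangle\ge\|z-x\|/\Lambda,\qquad\langle u,p-x\rangle\ge\|z-x\|-\tau\|p-x\|.\tag{3.10}$$

Let $k=\lfloor m/2\rfloor$, let $\varepsilon$ exceed the right side of (3.9), and let $\eta>0$. Put $R_1=(R^2-k\varepsilon^2/\Lambda^2)_+^{1/2}$. Then $s=\varepsilon-\tau R_1>0$. Starting from $x=0$, repeatedly apply the first applicable rule:

(i) if $\|x-Tx\|>\eta$, replace $x$ by $(x+Tx)/2$;

(ii) if $\|x-Sx\|\le\varepsilon$, return $x$;

(iii) if this rule has been used fewer than $k$ times, replace $x$ by $x+\varepsilon g/(\Lambda\|g\|)$;

(iv) replace $x$ by $x+su$.

Rule (i) decreases $\|x-p\|^2$ by at least $\eta^2/4$. By (3.10), rule (iii) decreases it by at least $\varepsilon^2/\Lambda^2$. So rule (iv) is used only when $\|x-p\|\le R_1$, and then it gives a decrease of at least $s^2$. The method stops after a bounded number of steps with $\rho(x)\le\varepsilon+\eta$, having evaluated $K'$ at most $2k$ times. This proves (3.9).

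For the lower bound, use the model on $\mathbb R^2$ with $B=0$, $p=(0,1)$ and
$$K(t,y)=\tfrac12(t-\tau y)^2+\tfrac12\Lambda^2y^2,\quad C=\{t=\tau(y-1)\},\quad T(t,y)=(0,y).\tag{3.11}$$
The Hessian of $K$ has eigenvalues $\Lambda(\Lambda\pm\tau)$, whose ratio is $\kappa$. Here $S_r(t,y)=(\tau(y-1),y)$. The line $V_0=\{y=0\}$ is invariant, and on it $\rho=|t+\tau|+|t|\ge\tau$. Lemma 2.5 gives $e_0^{\rm quad}\ge\tau R$.

Finally, adding a linear functional to $K$ does not change $S_r$. A single query to $K'$ can therefore always be answered by $0$, so $e_1^{\rm quad}=e_0^{\rm quad}$. □

**Theorem 3.3** *For $\kappa>1$ there is a constant $C_\kappa$ such that, for all $m\ge0$,*
$$\frac{(\kappa^{1/4}-1)R}{2(m+1)}\le e_m^{\rm quad}\le\frac{C_\kappa R\log(m+2)}{m+1}.$$

*Proof* **Step 1:** We prove the lower bound with the classical difference matrix (compare [9,12]). Let $n=m+1$ and $\beta=(\kappa^{1/4}-1)/2$. For $y\in\mathbb R^n$, put $(Dy)_j=y_{j-1}-y_j$, where $y_0=0$, and let $b=(1,0,\dots,0)$. On $\mathbb R^n\times\mathbb R^n$ take $B=0$, $p=((1,\dots,1),0)$ and
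$$K(y,w)=\tfrac12\|y\|^2+\tfrac12\|w-\beta Dy\|^2,\quad C=\{w=\beta(Dy+b)\},\quad T(y,w)=(y,0).$$
The condition number of $K$ is at most $(1+2\beta)^4=\kappa$, and $S_r(y,w)=(y,\beta(Dy+b))$.

Let $V_k$ consist of the pairs with $y_j=0$ for $j>k$ and $w_j=0$ for $j>k+1$. These subspaces are invariant, and $K'V_k\subset V_{k+1}$. On $V_m$ the coordinates of $Dy+b$ have sum $1$, so $\rho\ge\beta\|Dy+b\|\ge\beta/\sqrt n$. Since $\|p\|=\sqrt n$, Lemma 2.5 gives the bound.

**Step 2:** We compute Euclidean resolvents at a cost in $K'$ which does not depend on their parameter. By scaling, let $R=1$, and fix $p\in\Omega$ with $\|p\|\le1$. Write $Qx=K'x-K'0$. By Lemma 2.1(2), $S$ is nonexpansive in the norm $\langle Q\cdot,\cdot\rangle^{1/2}$. For $\lambda\ge1$ and $y\in H$, Banach iteration therefore solves
$$x=\lambda^{-1}y+(1-\lambda^{-1})Sx$$
to any accuracy without evaluating $K'$. For the exact solution $x$, put $z(y)=Sx$ and $\Phi(y)=z(y)+Q(y-z(y))$. Then $(z(y),(\Phi(y)-z(y))/\lambda)\in\mathcal M$ and $\Phi(p)=p$.

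Denote differences between two arguments by $\Delta$, and let $d=\Delta y-\Delta z$. Monotonicity gives $\langle Qd,\Delta z\rangle\ge0$. Hence $\|\Delta z\|\le\sqrt\kappa\|\Delta y\|$ and
$$2\langle\Delta\Phi,\Delta y\rangle\ge\|\Delta y\|^2+\|\Delta z\|^2+\|d\|^2,\qquad\|\Delta\Phi\|^2\le2\kappa^2(\|\Delta z\|^2+\|d\|^2).$$
With $\theta=1/(2\kappa^2)$, the mapping $y\mapsto y-\theta(\Phi(y)-a)$ is thus a $\sqrt{1-\theta}$-contraction. Its fixed point $y^*$ satisfies $\|y^*-p\|\le2\|a-p\|$, and $z(y^*)=J_\lambda a$, where $J_\lambda=(I+\lambda\mathcal M)^{-1}$.

Iterate this contraction from $0$, with sufficiently accurate inner iterations. For $\|a-p\|\le4$ and $\eta\le\frac12$, this computes $J_\lambda a$ within $\eta$ using $O_\kappa(\log(1/\eta))$ evaluations of $K'$. The resolvent $J'_\lambda a=(I+\lambda(I-T))^{-1}a$ is the fixed point of the contraction $w\mapsto(a+\lambda Tw)/(1+\lambda)$, so it needs none. In both cases the total number of evaluations is bounded in terms of $\kappa,\lambda,\eta$.

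**Step 3:** We apply an accelerated projection iteration (compare [12,17]) to these resolvents. Fix $N$, let $\eta=c_0N^{-3}$ with a small absolute constant $c_0$, and put $\lambda_k=\eta^{k-N-1}$. Starting from $v_0=y_0=w_0=0$, compute for $1\le k\le N$
$$x_k=\frac{(k-1)y_{k-1}+v_{k-1}}k,\quad w_k\approx J'_{\lambda_k}x_k,\quad y_k\approx J_{\lambda_k}w_k,\quad v_k=ky_k-(k-1)y_{k-1},$$
with errors at most $\eta$. We claim that
$$\Gamma_k:=k^2\|y_k-w_k\|^2+\|v_k-p\|^2\le4.$$

We have $\Gamma_0\le1$. Suppose that the claim holds below $k$. Each $x_i$ with $i\le k$ is a convex combination of earlier $v$'s, so $x_i,w_i,y_i$ lie within distance $4$ of $p$. Put $y=((k-1)y_{k-1}+p)/k$ and $w=((k-1)w_{k-1}+p)/k$. Apply the monotonicity of $\mathcal M$ and of $I-T$ to compare the exact resolvent values at step $k$ with $p$ and, if $k>1$, with those at step $k-1$. Since $\lambda_k/\lambda_{k-1}=\eta$, we get
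$$\langle w_k-y_k,y-y_k\rangle\le C_0\eta,\qquad\langle x_k-w_k,w-w_k\rangle\le C_0\eta$$
for an absolute constant $C_0$. Insert these in the identities
$$\|w_k-y_k\|^2+\|y_k-y\|^2=\|w_k-y\|^2+2\langle w_k-y_k,y-y_k\rangle,$$
$$\|w_k-y\|^2=\|y-w\|^2+\|x_k-y\|^2-\|x_k-w_k+w-y\|^2+2\langle x_k-w_k,w-w_k\rangle,$$
and multiply by $k^2$. The result is $\Gamma_k\le\Gamma_{k-1}+4C_0k^2\eta$. Summation proves the claim if $c_0$ is small.

In particular, $\|y_N-w_N\|\le2/N$. Every $(z,g)\in\mathcal M$ satisfies $\|z-Sz\|\le\|g\|$, because
$$\|z-Sz\|^2\le\langle K'z-K'Sz,z-Sz\rangle\le\langle g,z-Sz\rangle.$$
Since $\lambda_N=1/\eta$, both $\|y_N-Sy_N\|$ and $\|w_N-Tw_N\|$ are $O_\kappa(\eta)$. Hence $\rho(y_N)\le4/N+O_\kappa(\eta)$, after $O_\kappa(N\log(N+1))$ evaluations of $K'$. This gives the upper bound for large $m$, and Theorem 3.2 covers the remaining values. □

**Corollary 3.4** *For fixed $\kappa>1$, $R$ and $\bar r$,*
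$$\lim_{m\to\infty}\frac{\log e_m}{\log m}=-\frac12,\qquad\lim_{m\to\infty}\frac{\log e_m^{\rm quad}}{\log m}=-1.$$

*Proof* Combine Theorems 3.1–3.3. □

**Remark 3.1**

(1) The equilibrium problems produced by Lemma 2.5 also satisfy the further conditions (A5) and (B1) of [4], on the whole space $H$. Indeed, $\Theta_U(\cdot,y)$ is weakly continuous, and (B1) holds with $y_x=x$ because $\varphi_U\ge0$ and $\Theta_U(z,x)\le\|BU^*x\|\,\|z-x\|$. The lower bounds thus concern data admitted by Jung's theorem, with only the kernel changed.

(2) For every $\kappa>1$, simply inserting a $\kappa$-kernel into the scheme of [4] can destroy convergence to $\Omega$. Take $K$ (normalized) and $T$ from (3.11), with $\Theta=0$ and $\varphi(t,y)=|t-\tau(y-1)|$. Then $\Omega=\{(0,1)\}$, while $T$ and all $S_r$ preserve the coordinate $y$. In the notation of [4], let $x_1=u=0$, $f=B=F=0$, $T_n=T$ and $A=\frac12I$. All iterates then stay on the line $y=0$.

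(3) We have not closed the logarithmic gaps in (1.3), and we make no claim for unrestricted randomized methods. The models themselves give the same lower bounds for any method, randomized or not, whose queries and output lie in the linear span of its earlier answers.
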